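# A Smoothness Threshold for the Support of Bayesian ROC Regression with Finitely Many Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependent Dirichlet process (DDP) mixtures with fully specified Gaussian process atoms put positive mass near any continuous ROC curves at finitely many covariate values. The version used in practice has B-spline atoms and is not covered by that result. We first make the result uniform over a compact covariate space, requiring a rich process in only one group. We then show that infinite-dimensional atoms are unnecessary for smooth targets. Consider ROC curves indexed by $x\in[0,1]^p$, with positive slope and a $\beta$-Hölder log diagnostic odds ratio. If $\beta>1+p/2$, every such family lies in the uniform support of a tensor-product B-splines DDP mixture of degree at least $1+p/2$. The number of knots does not depend on the accuracy required. If $1<\beta<1+p/2$, a generic such family lies in the support of no model with a fixed spline basis. The condition on the odds ratio cannot be dropped: some binormal families with infinitely smooth covariate effects are outside all of these supports.

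**Keywords:** Conditional ROC curve, dependent Dirichlet process, B-splines, hemispherical transform, prior support

## 1 Introduction

Let $F_0(\cdot\mid x)$ and $F_1(\cdot\mid x)$ be the distribution functions of a marker among healthy and diseased subjects with covariate value $x$. The conditional receiver operating characteristic curve is
$$\mathrm{ROC}(u\mid x)=1-F_1\{F_0^{-1}(1-u\mid x)\mid x\}.$$
Inácio de Carvalho, Jara, Hanson and de Carvalho (2013) model $F_0$ and $F_1$ by independent single-weights DDP mixtures of normals. Their theorem states that, when the component means are fully specified Gaussian processes, the prior charges every neighborhood of any continuous ROC curves at points $x_1,\dots,x_T$. For computation they replace the Gaussian processes by B-spline regressions. They note that the theorem does not cover this model, and that the usual justification would let the number of knots tend to infinity.

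General support theorems for DDP models are given by Barrientos et al. (2012) and, also in stronger topologies, by Iturriaga et al. (2022). Pati et al. (2013) study Kullback–Leibler support and consistency. For single-weights models, these results rely on atoms drawn from a process that itself has large support. With a fixed spline basis the conditional mean, when it exists, is a spline. The limited flexibility of linear DDP models is discussed by Wade and Inácio (2025) and Rodríguez-Álvarez et al. (2024).

An ROC curve, however, is unchanged when the marker is transformed by an increasing function, which may depend on $x$. We show that this freedom lets one finite spline basis support an entire Hölder ball of covariate-dependent ROC curves with slopes bounded away from zero, uniformly in $x$. The critical smoothness is $1+p/2$, and it cannot be lowered by adding knots or raising the degree. To our knowledge, no support theorem of this kind was available for the B-splines model.

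The exponent comes from a known linear phenomenon. Functions of $d$ variables with $(d+1)/2$ square-integrable derivatives are signed mixtures of half-space indicators; see Rubin (1999), Gautier and Kitamura (2013) and Mao et al. (2024). The matching entropy bounds can be obtained from discrepancy theory (Matoušek 1995; Ma et al. 2022). We use both ideas. The new difficulty is that our two mixing measures must be positive and are linked by a nonlinear equation. Gautier and Kitamura discuss restoring positivity by adding an even function on the sphere, which is not possible here because the coefficient of the marker has a fixed sign. We obtain positivity from a variational inequality, whose coercivity comes from the monotonicity of the ROC curve.

Section 2 describes the model and states the main results. Section 3 examines three scenarios that show the role of the assumptions, and Section 4 concludes. The proofs are in Appendices A–D.

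## 2 The Bayesian nonparametric model

### 2.1 The general model and its uniform support

Let $\mathcal X$ be a compact metric space. For $h\in\{0,1\}$, independently, let
$$F_h(y\mid x)=\int\Phi\Big(\frac{y-m(x)}{\sigma}\Big)\,dG_h(m,\sigma),\qquad G_h\sim \mathrm{DP}(\alpha_h,G_h^*).\tag{1}$$
Under $G_h^*$, $m$ is a continuous Gaussian process with support $V_h\subset C(\mathcal X)$. The scale $\sigma>0$ is independent of $m$ and its law has support $[0,\infty)$, as for an inverse-gamma variance. Hyperpriors that leave these supports unchanged do not affect any result below.

An *ROC surface* is a continuous function $R(u\mid x)$ on $[0,1]\times\mathcal X$ that is nondecreasing in $u$, with $R(0\mid x)=0$ and $R(1\mid x)=1$. It belongs to the *uniform support* if
$$P\Big(\sup_{x\in\mathcal X}\ \sup_{u\in[0,1]}|\mathrm{ROC}(u\mid x)-R(u\mid x)|<\epsilon\Big)>0\quad\text{for every }\epsilon>0 .$$
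It belongs to the *product support* if this holds with $\mathcal X$ replaced by each of its finite subsets. The first result is elementary and is proved in Appendix A.

**Theorem 1.** *If $V_0=C(\mathcal X)$ or $V_1=C(\mathcal X)$, then every ROC surface belongs to the uniform support of model (1).*

Taking $\mathcal X=\{x_1,\dots,x_T\}$ recovers the theorem of Inácio de Carvalho et al. (2013).

### 2.2 The B-splines DDP mixture model

From now on, $\mathcal X=[0,1]^p$ and $V_0=V_1=V$ is a finite-dimensional linear space containing the constants. This is the case when $m$ is a basis expansion with an intercept and nondegenerate normal coefficients. By a *spline model* we mean one in which $V$ is a tensor-product or additive spline space, of any degree and with any finite set of knots. Let $V_{K,q}$ be the tensor-product splines of degree $q$ with $K$ equally spaced interior knots per coordinate. For $p=1$ this gives the model of Inácio de Carvalho et al. (2013).

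For $\beta>1$, let $\mathcal R^\beta$ consist of the surfaces
$$R(u\mid x)=u+u(1-u)\,g(u,x),\qquad g\in C^\beta([0,1]\times\mathcal X),\tag{2}$$
with $\partial_uR>0$ on $[0,1]\times\mathcal X$. The log diagnostic odds ratio is
$$\operatorname{logit}R(u\mid x)-\operatorname{logit}u=\log\frac{1+(1-u)g}{1-ug}.$$
So $\mathcal R^\beta$ is the class of surfaces with positive slope whose log diagnostic odds ratio is $\beta$-Hölder on the closed cube. Through $g$, we regard it as an open subset of $C^\beta$. Let $\mathcal R^\beta(L)$ be the subclass with $\|g\|_{C^\beta}\le L$ and $\partial_uR\ge1/L$.

**Theorem 2.**

*(i) Let $\beta>1+p/2$, $q\ge1+p/2$ and $L\ge1$. There is $K_0=K_0(p,q,\beta,L)$ such that, for every $K\ge K_0$, the uniform support of the model with $V=V_{K,q}$ contains $\mathcal R^\beta(L)$.*

*(ii) Let $1<\beta<1+p/2$. The surfaces in $\mathcal R^\beta$ that belong to the product support of at least one spline model form a meager subset of $\mathcal R^\beta$.*

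Part (i) is proved in Appendix B and part (ii) in Appendix C. In (i), $K_0$ does not depend on $\epsilon$, so a fixed basis leaves no approximation error. With one covariate the threshold is $3/2$, and cubic splines are covered for $p\le4$. The proof also applies to polynomial bases of sufficiently high degree.

Near the diagonal, no knots are needed. The next result, also proved in Appendix B, covers the ordinary linear DDP and every additive B-splines model of degree at least one.

**Theorem 3.** *Let $\beta>1+p/2$. There is $\delta=\delta(p,\beta)>0$ such that, whenever $V$ contains the affine functions, the uniform support contains every surface (2) with $\|g\|_{C^\beta}\le\delta$.*

## 3 Three scenarios

### 3.1 The proportional odds scenario

Let $\operatorname{logit}R(u\mid x)=a(x)+\operatorname{logit}u$, where $a\in C^\beta(\mathcal X)$ and $\beta>1+p/2$. Then $R\in\mathcal R^\beta$, so a finite number of knots suffices. This holds even for $p=1$ and $a(x)=e^{-1/x}\sin(1/x)$, where the stochastic order of the two groups reverses infinitely often.

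### 3.2 The binormal scenario

Binormal curves other than the diagonal have unbounded log odds ratios, so Theorem 2 does not apply to them. The following result, proved in Appendix D, shows that the restriction is real.

**Theorem 4.** *Let $V$ be finite-dimensional and contain the constants, and let $a\in C(\mathcal X)$. Suppose that $R(u\mid x)=\Phi\{a(x)+\Phi^{-1}(u)\}$ belongs to the product support. Then, for any points $x_1,\dots,x_T$ at which $a\neq0$, some $m\in V$ satisfies $m(x_t)a(x_t)>0$ for all $t$.*

A univariate spline has finitely many sign changes. Hence the binormal surface with the infinitely smooth effect $a(x)=e^{-1/x}\sin(1/x)$ is in the support of no spline model.

### 3.3 The additive scenario

Let $p=2$ and let $V$ be additive. The area under the curve, $\mathrm{AUC}(x)$, is the probability that a random additive function is positive at $x$. If such a function is positive at $(0,0)$ and $(1,1)$, it is positive at $(0,1)$ or $(1,0)$. Every surface in the support therefore satisfies
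$$\mathrm{AUC}(0,0)+\mathrm{AUC}(1,1)-\mathrm{AUC}(0,1)-\mathrm{AUC}(1,0)\le1 .$$
The proportional odds surface with $a(x)=A(2x_1-1)(2x_2-1)$ violates this for large $A$. Thus additive splines cannot replace tensor products in Theorem 2(i), although by Theorem 3 they support all small smooth interactions.

## 4 Concluding remarks

For surfaces with positive slope and a Hölder log odds ratio, a fixed tensor-product spline basis is enough above smoothness $1+p/2$, and generically no spline basis is enough below it. We do not treat the endpoint $\beta=1+p/2$, and we give no numerical value for $K_0$.

Like the theorem they extend, these results concern the prior. The distributions that represent a given surface need not be those that generated the data, so posterior consistency on the original marker scale does not follow.

## Appendix A: Proof of Theorem 1

Throughout the appendices, $D(u\mid x)=1-R(1-u\mid x)$, and $Z$ is an independent standard normal variable.

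**Lemma 1.** *Let $G_h^\circ$ be probability measures on $V_h\times[0,\infty)$. Suppose that the functions $F_h^\circ(y\mid x)=P\{m(x)+\sigma Z\le y\}$, with $(m,\sigma)\sim G_h^\circ$, are jointly continuous and satisfy $F_1^\circ(y\mid x)=D\{F_0^\circ(y\mid x)\mid x\}$. Then $R$ belongs to the uniform support.*

*Proof.* The law of $m+\sigma Z$ in $C(\mathcal X)$ depends weakly continuously on the law of $(m,\sigma)$. If the laws induced by $G_h$ and $G_h^\circ$ are at Prokhorov distance less than $\eta$, then for all $x$ and $y$,
$$F_h^\circ(y-\eta\mid x)-\eta\le F_h(y\mid x)\le F_h^\circ(y+\eta\mid x)+\eta .$$
The function $F_h^\circ$ is uniformly continuous, because its limits as $y\to\pm\infty$ are uniform in $x$.

The weak support of a Dirichlet process on a Polish space consists of all probability measures carried by the support of its base measure (Ghosal and van der Vaart 2017, Chapter 4). By independence, for any $\delta>0$, the event $\max_h\|F_h-F_h^\circ\|_\infty\le\delta$ has positive probability. On this event,
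$$|F_1(y\mid x)-D\{F_0(y\mid x)\mid x\}|\le\delta+\omega_D(\delta),$$
where $\omega_D$ is the modulus of continuity of $D$. Now take $y=F_0^{-1}(1-u\mid x)$. ∎

To prove Theorem 1, note that the uniform support is closed. After mixing $R$ with the diagonal, we may thus assume that $D$ is strictly increasing in $u$. Its inverse in $u$ is then jointly continuous. Let $U$ be uniform on $(0,1)$.

If $V_1=C(\mathcal X)$, fix $m_0\in V_0$. Let $G_0^\circ$ be the point mass at $(m_0,1)$, and let $G_1^\circ$ be the law of $(m_0+\Phi^{-1}\{D^{-1}(U\mid\cdot)\},\,0)$. Lemma 1 applies. If $V_0=C(\mathcal X)$, exchange the groups and replace $D^{-1}$ by $D$. ∎

## Appendix B: Proofs of Theorem 2(i) and Theorem 3

Put
$$d=p+1,\qquad s=(d+1)/2=1+p/2,\qquad k=\lceil s\rceil .$$
We may assume $s<\beta<\lfloor s\rfloor+1$.

We seek a healthy distribution $F$ that is a mixture of affine functions and for which $D(F\mid x)$ is a mixture of splines. Splines will represent a smoothed part of $D(F\mid x)$, up to a small error. A variational inequality then chooses $F$ so that the remainder, including that error, is a positive mixture of affine functions.

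### B.1 The function spaces

Let $\mathbb S=S^d$, with poles $e_\pm$. Identify $\mathbb S\setminus\{e_\pm\}$ with the cylinder $\mathcal Y=\mathbb R\times S^p$ through
$$\theta=(\xi\operatorname{sech}t,\ \tanh t),\qquad (t,\xi)\in\mathcal Y .$$
Embed $\mathcal X\times\mathbb R$ in $\mathcal Y$ by $\xi(x)=(1,x)/|(1,x)|$ and $\sinh t=y/|(1,x)|$. Then $\theta$ is a positive multiple of $(1,x,y)$. "Odd" refers to the map $\theta\mapsto-\theta$.

Let $\mathcal Z^\nu$ be the space with norm
$$\|v\|_\nu=\|(\cosh t)^{1/2}v\|_{H^\nu(\mathcal Y)},$$
and put $|a|_s=\sup_{j\in\mathbb Z}\|a\|_{H^s((j-1,j+1)\times S^p)}$. Since $s-d/2=1/2$,
$$\mathcal Z^s=\{v\in H^s(\mathbb S):v(e_\pm)=0\},$$
with equivalent norms. This is the standard identification of ordinary and weighted Sobolev spaces at a point, obtained from Hardy's inequality by rescaling annuli (Dauge 1988, Appendix A). The usual local product and embedding inequalities give
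$$\|av\|_s\le C|a|_s\|v\|_s,\qquad \|v^2\|_s\le C\|v\|_\infty\|v\|_s,\qquad \|v\|_{C^{1/2}(\mathcal Y)}\le C\|v\|_s .\tag{3}$$

**Lemma 2.** *Let $s<\beta'<\lfloor s\rfloor+1$, $\gamma\in C^{\beta'}([0,1]\times S^p)$ and $F:\mathcal Y\to[0,1]$ with $|F|_s\le B$. Then $|\gamma(F,\xi)|_s\le C_B\|\gamma\|_{C^{\beta'}}$.*

*Proof.* By charts and extension, it suffices to bound $\chi\,\gamma(U)$ in $H^s(\mathbb R^d)$. Here $\chi$ is a fixed cutoff, $\|\gamma\|_{C^{\beta'}(\mathbb R^d)}\le1$, and the vector function $U$ is bounded in $H^s$. Let $l=\lfloor s\rfloor+1$, and note that $l\le d$.

For $\lambda=1,2,4,\dots$, let $U_\lambda$ be the Littlewood–Paley truncation of $U$ at frequency $\lambda$. Let $\gamma_\lambda$ be a smoothing of $\gamma$ with $\|\gamma-\gamma_\lambda\|_\infty\le C\lambda^{-\beta'}$, with bounded derivatives of order less than $l$, and with derivatives of order $l$ at most $C\lambda^{l-\beta'}$. The Lipschitz property of $\gamma$, the chain rule and the Gagliardo–Nirenberg inequality give
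$$\|\chi\{\gamma(U)-\gamma_\lambda(U_\lambda)\}\|_{L^2}\le C(\|U-U_\lambda\|_{L^2}+\lambda^{-\beta'}),$$
$$\|\chi\gamma_\lambda(U_\lambda)\|_{H^l}\le C(1+\|U_\lambda\|_{H^l}+\lambda^{l-\beta'}\|\nabla U_\lambda\|_{L^{2l}}^l).$$
The last norm is bounded, since $H^{s-1}\subset L^2\cap L^{2d}$. Multiplied by $\lambda^s$ and $\lambda^{s-l}$ respectively, both right-hand sides are bounded in $\ell^2$. The real interpolation identity $H^s=(L^2,H^l)_{s/l,2}$ finishes the proof. ∎

### B.2 The mixtures of affine functions

Give the upper hemisphere $\mathbb S_+$ its uniform probability measure, with $L^2$ inner product $\langle\cdot,\cdot\rangle$. Put
$$\Lambda w(\theta)=\int_{\mathbb S_+}1\{\omega\cdot\theta\ge0\}\,w(\omega)\,d\omega .$$
Write $\omega=(\omega',\omega_*)$ with $\omega_*>0$. On $\mathcal X\times\mathbb R$, the condition $\omega\cdot\theta\ge0$ reads $-\omega'\cdot(1,x)/\omega_*\le y$. So for $w\ge0$, $\Lambda w$ is the distribution function of a positive measure on affine functions. It is nondecreasing in $t$ on all of $\mathcal Y$. In particular,
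$$b:=\Lambda1=\tfrac12+\pi^{-1}\arctan(\sinh t).$$

Up to a constant factor, $2\Lambda w-\int w$ is the hemispherical transform of the odd extension of $w$. On spherical harmonics of odd degree $j$, this transform has eigenvalue proportional to
$$(-1)^{(j-1)/2}\frac{\Gamma(j/2)}{\Gamma((j+d+1)/2)}$$
(Rubin 1999). The modulus is nonzero and equals $Cj^{-s}\{1+O(1/j)\}$. Hence $\Lambda$ is an isomorphism from $L^2(\mathbb S_+)$ onto
$$\mathcal H=\{F\in H^s(\mathbb S):F(e_-)=0,\ F(\theta)+F(-\theta)=F(e_+)\},$$
and it is compact as a map into $C(\mathbb S)$. We call $F(e_+)=\int\Lambda^{-1}F$ the *mass* of $F$. The elements of mass zero are the odd functions in $\mathcal Z^s$.

Give $\mathcal H$ the inner product $[F,F']=\langle\Lambda^{-1}F,\Lambda^{-1}F'\rangle$. Let
$$\mathcal E(f,v)=c_d\int_{\mathbb S}f\,(1-\Delta)^sv .$$
For a suitable $c_d>0$, the eigenvalue asymptotics give
$$|[f,v]-\mathcal E(f,v)|\le C\|f\|_{H^s(\mathbb S)}\|v\|_{H^{s-1}(\mathbb S)}\quad\text{for odd }f,v\in\mathcal Z^s.\tag{4}$$

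Write $a\in C_b^\infty$ if $a$ and all its derivatives are bounded on $\mathcal Y$. Constants $C_a$ depend only on finitely many of these bounds. Such a function need not be continuous at the poles.

**Lemma 3.** *For $a\in C_b^\infty$ and $f,z\in\mathcal Z^s$,*
$$|\mathcal E(f,az)-\mathcal E(af,z)|\le C_a\|f\|_s\|z\|_{s-1}.$$

*Proof.* Take a smooth partition of unity $\chi(t-i)$, $i\in\mathbb Z$, with $\chi$ supported in $(-1,1)$. Let $f_i$ and $z_i$ be the resulting pieces, and put $r_i=e^{-|i|}$. The operator $(1-\Delta)^s$ is pseudodifferential of order $2s=d+1$ (Taylor 1981). Off the diagonal, its kernel is therefore $O(|\theta-\theta'|^{-2d-1})$.

Suppose $|i-j|\ge3$. On the supports of $f_i$ and $z_j$,
$$|\theta-\theta'|^2=2\operatorname{sech}t\,\operatorname{sech}t'\,\{\cosh(t-t')-\xi\cdot\xi'\}\ge C^{-1}r_ir_je^{|i-j|}.$$
Also $\|f_i\|_{L^1(\mathbb S)}\le Cr_i^{d+1/2}\|f_i\|_0$, and likewise for $z_j$. So this pair contributes at most $C_ae^{-(d+1/2)|i-j|}\|f_i\|_0\|z_j\|_0$.

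Suppose $|i-j|\le2$. Use stereographic coordinates centered at the nearer pole and dilate them by $1/r$, where $r=r_i$. Both supports now lie in a fixed annulus. If $A(\zeta,\eta)$ is the local symbol of $(1-\Delta)^s$, the operator becomes $r^{-2s}$ times the operator with symbol $r^{2s}A(r\zeta,\eta/r)$.

On $|\eta|\ge1$ these symbols are bounded in $S^{2s}_{1,0}$, uniformly in $r\le1$. The part with $|\eta|\le2$ has a uniformly bounded kernel. The commutator with $a$ is therefore uniformly bounded from $H^{s-1}$ to $H^{-s}$ on the annulus. Including the Jacobian and the weights, the pair contributes at most
$$C_a\,r^{d-2s}\,(r^{1/2}\|f_i\|_s)(r^{1/2}\|z_j\|_{s-1})=C_a\|f_i\|_s\|z_j\|_{s-1}.$$
Summing over $i$ and $j$ by the Cauchy–Schwarz inequality gives the claim. ∎

### B.3 The smoothing operator and the positivity estimate

For small $\tau>0$, put
$$P_\tau v(t,\xi)=\mathbb E\,v(t+\tau T,\ e^{\tau\Omega}\xi).$$
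Here $T$ has a smooth even density supported in $[-1,1]$. The matrix $\Omega$ is independent of $T$ and has a smooth compactly supported density on the skew-symmetric matrices.

The operator $P_\tau$ preserves $\mathcal H$, mass, values in $[0,1]$ and monotonicity in $t$. It is bounded on each $\mathcal Z^\nu$, uniformly in $\tau$. For fixed $\tau$ it has a smooth kernel, so it maps $\mathcal Z^0$ boundedly into every $\mathcal Z^\nu$. The mean value theorem and (3) give
$$\begin{aligned}&\|v-P_\tau v\|_\nu\le C\tau\|v\|_{\nu+1},&&\|v-P_\tau v\|_\infty\le C\tau^{1/2}\|v\|_s,\\&\|b-P_\tau b\|_\nu\le C\tau,&&\|P_\tau(av)-aP_\tau v\|_s\le C_a\tau\|v\|_s\quad(a\in C_b^\infty).\end{aligned}\tag{5}$$

Translation in $t$ extends to a smooth flow on $\mathbb S$, and rotations of $\xi$ are isometries. By the chain rule, $P_\tau$ has operator norm at most $1+C_N\tau$ for each norm $\|(1-\Delta)^N\cdot\|_{L^2(\mathbb S)}$, $N=0,1,\dots$. By interpolation, the same holds for the norm defined by $\mathcal E$. Thus
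$$\mathcal E(v,v-P_\tau v)\ge-C\tau\,\mathcal E(v,v).\tag{6}$$

Now fix $R\in\mathcal R^\beta(L)$. All constants and limits below are uniform over this class. Write $D=u+u(1-u)\gamma$, where $\gamma(u,x)=-g(1-u,x)$.

Extend $\gamma$ in $C^\beta$ to $x\in\mathbb R^p$. The bound $\partial_uD\ge1/(2L)$ holds on a neighborhood of $\mathcal X$ whose size depends only on $p,\beta,L$. Multiply $\gamma$ by a cutoff in $x$ that is supported there and equals one on $\mathcal X$. This mixes $D$ with the diagonal, so the slope bound then holds everywhere. Transfer $\gamma$ to a half of $S^p$ by $x\mapsto\xi(x)$, and extend it to $S^p$ by
$$\gamma(u,-\xi)=-\gamma(1-u,\xi).\tag{7}$$
Put $c=1/(4L)$ and $M(u,\xi)=D(u\mid\xi)-cu$, so that $\partial_uM\ge c$.

Let
$$\mathcal W=\Big\{w\in L^2(\mathbb S_+):w\ge0,\ \int w=1,\ \|w-1\|_{L^2}\le1\Big\}.$$
For $w\in\mathcal W$, write $F=\Lambda w=b+f$ and
$$S_w=M(F,\xi)=(1-c)F+F(1-F)\gamma(F,\xi)=(1-c)b+v .$$
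By (3), $F(1-F)=b(1-b)+(1-2b)f-f^2$ is bounded in $\mathcal Z^s$. By Lemma 2 and (7), $v$ is odd and bounded in $\mathcal Z^s$, uniformly on $\mathcal W$. Hence $S_w\in\mathcal H$. Moreover, $S_w$ is nondecreasing in $t$.

**Lemma 4.** *For every $\epsilon>0$ there is $\tau>0$ such that $[f,S_w-P_\tau S_w]\ge-\epsilon$ for all $w\in\mathcal W$.*

*Proof.* All estimates are uniform in $w$, and $o(1)$ refers to $\tau\to0$. By (5), $v-P_\tau v$ is bounded in $H^s(\mathbb S)$ and tends to zero uniformly. It therefore tends to zero in $H^{s-1}(\mathbb S)$. By (4) and (5),
$$[f,S_w-P_\tau S_w]=\mathcal E(f,v-P_\tau v)+o(1).\tag{8}$$

We next linearize $v$, in the spirit of Bony (1981). Fix $\beta'\in(s,\beta)$ and a small $\eta>0$. Mollify $\gamma$ to a smooth $\tilde\gamma$ with $\|\gamma-\tilde\gamma\|_{C^{\beta'}}\le\eta$, and let $\tilde M$ be the corresponding version of $M$. Then $\partial_u\tilde M\ge c/2$. By Lemma 2 and (3), $\|S_w-\tilde M(F,\xi)\|_s\le C\eta$.

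For $\lambda>0$, let $F^\flat=P_\lambda F=b+f^\flat$ and $a=\{\partial_u\tilde M(F^\flat,\xi)\}^{1/2}$. Taylor's formula gives
$$\tilde M(F,\xi)=\tilde M(F^\flat,\xi)+a^2(f-f^\flat)+(f-f^\flat)^2B,$$
where
$$B=\int_0^1(1-\zeta)\,\partial_u^2\tilde M\{F^\flat+\zeta(F-F^\flat),\xi\}\,d\zeta .$$
Lemma 2 gives $|B|_s\le C_\eta$, independently of $\lambda$. By (3) and (5), the quadratic term has $\mathcal Z^s$ norm at most $C_\eta\lambda^{1/2}$. Fix $\lambda$ so that this is at most $\eta$. Then
$$v=a^2f+v_1+v_2,\qquad\|v_1\|_s\le C\eta,\qquad v_2=\tilde M(F^\flat,\xi)-(1-c)b-a^2f^\flat .$$
Here $C$ does not depend on $\eta$ or $\lambda$. With $\eta$ and $\lambda$ fixed, $f^\flat$ is bounded in every $\mathcal Z^\nu$. So $v_2$ is bounded in $\mathcal Z^{s+1}$ and $a$ is bounded in $C_b^\infty$.

Put $z=af-P_\tau(af)$. By (5), $\|z\|_{s-1}=o(1)$ and
$$\|v-P_\tau v-az\|_s\le C\eta+o(1).$$
By Lemma 3 and (6),
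$$\mathcal E(f,az)=\mathcal E\{af,\,af-P_\tau(af)\}+o(1)\ge-o(1).$$
So (8) is at least $-C\eta-o(1)$. Choose $\eta$ first and then $\tau$. ∎

### B.4 The spline approximation

Let $\mathcal C_K$ be the set of $S\in\mathcal H$ that agree on $\mathcal X\times\mathbb R$ with $\mu\{m:m(x)\le y\}$, for some finite positive measure $\mu$ on $V_{K,q}$. It is a convex cone containing $\Lambda w$ for every $w\ge0$.

It is also closed in $\mathcal H$ under uniform convergence. Indeed, such convergence makes the masses converge and the marginals at each $x$ tight. Finitely many evaluations determine an element of $V_{K,q}$, so the measures are tight. Any weak limit represents the limit function.

Since $q\ge k$, the distance in $W^{k,\infty}(\mathcal X)$ from any fixed polynomial to $V_{K,q}$ tends to zero (Schumaker 2007, Chapter 6, applied to each coordinate). Consequently there are linear maps $I_K$ into $V_{K,q}$ with
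$$\|I_K\phi-\phi\|_{W^{k,\infty}}\le\eta_K\|\phi\|_{C^{k+1}},\qquad\eta_K\to0.\tag{9}$$
To construct them, apply a Bernstein operator whose degree grows slowly with $K$, and replace each monomial by a spline approximant. Bernstein operators converge in $C^k$, uniformly on the precompact unit ball of $C^{k+1}$.

**Lemma 5.** *For fixed $\tau$, $\ \sup_{w\in\mathcal W}\operatorname{dist}_{\mathcal H}(P_\tau S_w,\mathcal C_K)\to0$ as $K\to\infty$.*

*Proof.* We first make the slope in $t$ comparable to an envelope of all the derivatives. Define
$$\psi(t)=(\cosh t)^{1/2}\{\operatorname{sech}t+\|v(t,\cdot)\|_{L^2(S^p)}\},$$
$$\alpha=\psi*\operatorname{sech}(\cdot/4),\qquad n(t)=(\cosh t)^{-1/2}\alpha(t).$$
These functions are even. By Young's inequality, $\int n^2\cosh t\,dt\le C$. Also $|\alpha'|\le\alpha/4$, $|n^{(j)}|\le C_jn$, and
$$\operatorname{sech}t+\int_{t-1}^{t+1}\|v(t',\cdot)\|_{L^2(S^p)}\,dt'\le Cn(t).$$
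Since $P_\tau$ has a smooth kernel, each derivative of $P_\tau S_w$ of positive order is $O(n)$.

Let $E(t)=\int_{-\infty}^tn$. Then $E(\infty)\le C$, and the bound on $\alpha'$ gives $E(t)\le Cn(t)$ for $t\le0$. So $E-E(\infty)b$ is odd, and it and its derivatives are $O(n)$. Hence $E$ is bounded in $\mathcal H$. It is therefore enough to approximate $S=P_\tau S_w+\delta E$ for each fixed $\delta>0$. This function satisfies
$$\partial_tS\ge\delta n,\qquad|\nabla^jS|\le C_jn\quad(j\ge1).\tag{10}$$
From here on, constants may depend on $\tau$ and $\delta$, but not on $w$ or $K$.

Fix $\xi_0\in S^p$ and put $H(r)=S(r,\xi_0)$. The limits of $S$ as $t\to\pm\infty$ do not depend on $\xi$. We can thus define level surfaces $Q$ by
$$S\{Q(r,\xi),\xi\}=H(r).$$
By (10), $\nabla_\xi Q$ is bounded. So $|Q-r|\le C$, and $n(Q)$ is comparable to $n(r)$. Implicit differentiation now shows that $\partial_rQ\ge1/C$ and that all derivatives of $Q$ of positive order are bounded.

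On the marker scale, the level surfaces are
$$m_r(x)=|(1,x)|\sinh Q\{r,\xi(x)\}.$$
This function and all its derivatives in $(r,x)$ are $O(\cosh r)$. Define $Q_K$ by $I_Km_r(x)=|(1,x)|\sinh Q_K(r,x)$. Applying (9) to $\partial_r^jm_r$ for $j\le k$ gives
$$\sinh Q_K=\sinh Q+\kappa_K\cosh Q,\qquad\|\kappa_K\|_{W^{k,\infty}(\mathbb R\times\mathcal X)}\le C\eta_K .$$
The function $(t,\kappa)\mapsto\operatorname{arsinh}(\sinh t+\kappa\cosh t)-t$ vanishes at $\kappa=0$ and has bounded derivatives on $\mathbb R\times[-\frac12,\frac12]$. Hence $Q_K-Q\to0$ in $W^{k,\infty}$.

For large $K$, $Q_K(\cdot,x)$ is therefore an increasing bijection of $\mathbb R$ with slope at least $1/(2C)$. Let $U_K(\cdot,x)$ and $U(\cdot,x)$ be the inverses of $Q_K$ and $Q$ in $r$. Differentiating the inverse relations gives $U_K-U\to0$ in $W^{k,\infty}$.

Push the measure $dH(r)$ forward by $r\mapsto I_Km_r\in V_{K,q}$. The resulting distribution function is $H(U_K)$, while $S=H(U)$ on $\mathcal X\times\mathbb R$. By (10), $H(U_K)-S$ and its derivatives in $(t,x)$ up to order $k$ are $o(1)\,n(t)$, uniformly in $w$.

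Extend this difference in $x$ by higher-order reflection and a fixed cutoff, and then oddly to $\mathcal Y$. The extension tends to zero in $\mathcal Z^k\subset\mathcal Z^s$. Adding it to $S$ gives an element of $\mathcal C_K$. ∎

### B.5 The variational inequality

**Lemma 6.** *Let $c>0$, and let $N:\mathcal W\to L^2(\mathbb S_+)$ be bounded and continuous from the norm topology to the weak topology. Suppose that, on $\mathcal W$,*
$$\langle N(w),w-1\rangle\ge-c/2,\qquad|\langle N(w),1\rangle|\le c/4 .$$
*Then there are $w_n\in\mathcal W$ such that, weakly, $w_n\to w^0\in\mathcal W$ and $cw_n+N(w_n)\to w^1\ge0$.*

*Proof.* Put $T(w)=cw+N(w)$. Take nested finite partitions of $\mathbb S_+$ into cells of positive measure, generating the Borel sets. Let $\mathcal W_n$ consist of the elements of $\mathcal W$ that are constant on the cells of the $n$th partition.

The set $\mathcal W_n$ is finite-dimensional, compact and convex. On such a set, every continuous vector field admits a solution of its variational inequality (Hartman and Stampacchia 1966). So there is $w_n\in\mathcal W_n$ with
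$$\langle T(w_n),w-w_n\rangle\ge0\quad\text{for all }w\in\mathcal W_n.\tag{11}$$
Taking $w=1$ gives $c\|w_n-1\|_{L^2}^2\le c/2$. The norm constraint is thus inactive, and by convexity (11) holds for every probability density $w$ that is constant on the cells. Moreover,
$$\langle T(w_n),w_n\rangle=c\|w_n\|_{L^2}^2+\langle N(w_n),w_n-1\rangle+\langle N(w_n),1\rangle\ge c/4 .$$
Taking $w$ uniform on one cell shows that $T(w_n)$ has a positive integral over every cell of the first $n$ partitions.

Pass to a subsequence along which $w_n$ and $T(w_n)$ converge weakly. The first limit lies in the closed convex set $\mathcal W$. The second has a nonnegative integral over all cells, so it is nonnegative almost everywhere. ∎

*Proof of Theorem 2(i).* Take $\tau$ from Lemma 4 with $\epsilon=c/4$. Then take $K_0$ so that the distances in Lemma 5 are at most $c/4$ for $K\ge K_0$. Let $\Pi$ be the metric projection of $\mathcal H$ onto $\mathcal C_K$, and put
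$$N(w)=\Lambda^{-1}(S_w-P_\tau S_w)+\Lambda^{-1}(P_\tau S_w-\Pi P_\tau S_w).$$
The first term has integral zero, and its inner product with $w-1$ is at least $-c/4$. The second term has norm at most $c/4$. So $N$ satisfies both inequalities of Lemma 6, and it is bounded.

The map $w\mapsto S_w$ is bounded in $\mathcal H$ and continuous in the uniform norm, so it is weakly continuous. Since $M$ is Lipschitz, $\|S_w-S_{w'}\|_0\le C\|w-w'\|_{L^2}$, and $w\mapsto\Pi P_\tau S_w$ is norm continuous. Lemma 6 therefore applies.

By construction,
$$D(\Lambda w_n\mid\xi)-\Lambda\{cw_n+N(w_n)\}=\Pi P_\tau S_{w_n}\in\mathcal C_K .$$
Since $\Lambda$ is compact into $C(\mathbb S)$, the left side converges uniformly to $D(\Lambda w^0\mid\xi)-\Lambda w^1\in\mathcal H$. This limit belongs to $\mathcal C_K$. As $w^1\ge0$, so does $D(\Lambda w^0\mid\xi)$.

Thus $F_0^\circ=\Lambda w^0$ and $F_1^\circ=D(F_0^\circ\mid x)$ are the distribution functions of two probability measures on $V_{K,q}$. Lemma 1, with $\sigma=0$, completes the proof. ∎

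*Proof of Theorem 3.* Extend $\gamma$ as in B.3, using a fixed cutoff, so that $\|\gamma\|_{C^\beta}\le C\delta$. With $F=\Lambda w$, put
$$N(w)=\Lambda^{-1}\{F(1-F)\gamma(F,\xi)\}.$$
This map is weakly continuous, as above. By Lemma 2 and (3), $\|N(w)\|_{L^2}\le C\delta\le1/4$ for small $\delta$. Lemma 6 with $c=1$ then gives $D(\Lambda w^0\mid\xi)=\Lambda w^1$ with $w^0,w^1\ge0$. Both measures have mass one and are carried by affine functions, so Lemma 1 applies. ∎

## Appendix C: Proof of Theorem 2(ii)

We use two published results.

* Any $n$ real polynomials of bounded degree in $d$ variables realize $O(n^d)$ sign patterns (Pollack and Roy 1993).
* If a set system cuts at most $Cn^d$ subsets from any $n$ points, where $d>1$, its discrepancy on $n$ points is $O(n^{1/2-1/(2d)})$ (Matoušek 1995).

The second result has a standard consequence, obtained by repeated halving of a large random sample (Matoušek et al. 1993). Every probability measure is then within $\epsilon$, uniformly over the sets, of an empirical measure on $O(\epsilon^{-2d/(d+1)})=O(\epsilon^{-d/s})$ points.

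For $J\in\mathbb N$, consider all spline models with degree and number of knots at most $J$ in each coordinate. Let $\mathcal S_J$ be the set of $J$-Lipschitz surfaces that lie in the product support of at least one of them. We claim that its covering numbers in the uniform norm satisfy
$$\log\mathcal N(\epsilon,\mathcal S_J)\le C_J\,\epsilon^{-d/s}\log(1/\epsilon).\tag{12}$$

Let $\mathcal X_\epsilon$ be a product grid of mesh $\epsilon$, and let $R\in\mathcal S_J$. Some realization of the corresponding model satisfies
$$|F_1(y\mid x)-D\{F_0(y\mid x)\mid x\}|\le\epsilon\qquad(x\in\mathcal X_\epsilon,\ y\in\mathbb R).$$
Each $F_h$ is the distribution function of the law of $m+\sigma Z$ on $V$. Apply the sign pattern bound to the functions $y-m_i(x)$ on each knot cell. It shows that the sets $\{m:m(x)\le y\}$ cut at most $C_Jn^d$ subsets from any $n$ splines. So $F_h$ is uniformly within $\epsilon$ of the empirical distribution function $\hat F_h$ of at most $N=C_J\epsilon^{-d/s}$ splines.

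Record the two sample sizes and, at each grid point, the ordering of all the spline values, including ties. The knots can split the grid in only polynomially many ways in $1/\epsilon$. Given the split, the orderings are signs of $O(N^2\epsilon^{-p})$ linear forms in the $O(N)$ coefficients of the polynomial pieces. There are therefore at most $\exp\{C_JN\log(1/\epsilon)\}$ records.

At each grid point, the record determines the set of pairs $(u,v)=(\hat F_0(y\mid x),\hat F_1(y\mid x))$, $y\in\mathbb R$. These pairs satisfy $|v-D(u\mid x)|\le(J+2)\epsilon$. Their first coordinates are $\epsilon$-dense in $[0,1]$, because $F_0(\cdot\mid x)$ is continuous. Two members of $\mathcal S_J$ with the same record are thus within $C_J\epsilon$ on the grid, and by the Lipschitz condition everywhere. This proves (12).

Suppose that $\mathcal S_J\cap\mathcal R^\beta$ were dense in some $C^\beta$ ball inside $\mathcal R^\beta$. Place disjoint smooth bumps of width $h$ in $[\frac14,\frac34]\times\mathcal X$, with height a small multiple of $h^\beta$. Their number can be taken of order $h^{-d}$. Adding any subset of them to the center $g$ keeps us in the ball.

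The resulting surfaces are uniform limits of members of $\mathcal S_J$, and they are separated by a multiple of $h^\beta$. Hence $\log\mathcal N(\epsilon,\mathcal S_J)\ge C^{-1}\epsilon^{-d/\beta}$ for small $\epsilon$. This contradicts (12), since $\beta<s$.

So each $\mathcal S_J\cap\mathcal R^\beta$ is nowhere dense. Every surface in $\mathcal R^\beta$ is Lipschitz, so the set in the theorem is the union of these sets over $J$. ∎

## Appendix D: Proof of Theorem 4

Suppose that the conclusion fails at $x_1,\dots,x_T$. Put $\varepsilon_t=\operatorname{sign}a(x_t)$ and
$$W=\{(\varepsilon_tm(x_t))_{t\le T}:m\in V\}.$$
This space contains no strictly positive vector. By Gordan's theorem, there is a nonzero vector $(c_t)\ge0$ with $\sum_tc_ty_t=0$ on $W$. Discard the indices with $c_t=0$. Then, for some $A>1$ and the maximum norm,
$$\max_ty_t\ge\|y\|/A,\qquad\min_ty_t\le-\|y\|/A\qquad(y\in W).\tag{13}$$

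Put $\rho_t(u)=\Phi\{|a(x_t)|+\Phi^{-1}(u)\}$. Since $R$ is in the product support, realizations of the model give nonatomic random vectors $Y_0^n,Y_1^n$ in $W$ such that
$$\sup_y\big|P(Y^n_{1t}>y)-\rho_t\{P(Y^n_{0t}>y)\}\big|\to0\quad\text{for each }t.\tag{14}$$
For $\varepsilon_t=-1$ this uses the symmetry of $\Phi$.

Relation (14) is unchanged by a common translation in $W$ and a common dilation. Fix a small $\eta>0$, and let $\mu_n$ be the average of the two laws. Since $\mu_n$ is nonatomic, we can normalize so that the unit ball has $\mu_n$-mass at least $1-\eta$, while no ball of radius $1/2$ in $W$ does.

Along a subsequence, $Y_h^n$ converges in law to some $Y_h$ in $[-\infty,\infty]^T$. The limits satisfy (13) and $P(\|Y_h\|>1)\le2\eta$. For all but countably many $y$,
$$P(Y_{1t}>y)=\rho_t\{P(Y_{0t}>y)\}.\tag{15}$$
Now $\rho_t(u)/u\to\infty$ as $u\to0$, and $\{1-\rho_t(u)\}/(1-u)\to0$ as $u\to1$. So, for all but countably many $y>1$,
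$$P(Y_{0t}>y)\le\kappa P(Y_{1t}>y),\qquad P(Y_{1t}<-y)\le\kappa P(Y_{0t}<-y),$$
where $\kappa=\kappa(\eta)\to0$ as $\eta\to0$.

Put $\pi(y)=P(\|Y_0\|>y)+P(\|Y_1\|>y)$. By (13),
$$\pi(Ay)\le\sum_t\{P(Y_{0t}>y)+P(Y_{1t}<-y)\}\le T\kappa\,\pi(y).$$
Choose $\eta$ at the outset so that $T\kappa\le1/(2A)$. Iteration shows that $Y_0$ and $Y_1$ are finite and integrable. They therefore lie in $W$, and
$$\sum_tc_t(\mathbb EY_{1t}-\mathbb EY_{0t})=0 .$$
Since $\rho_t(u)>u$ on $(0,1)$, (15) makes each term nonnegative. A term vanishes only if $Y_{0t}$ and $Y_{1t}$ are the same constant. So $\mu_n$ converges to a point mass in $W$, which contradicts the normalization. ∎
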